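# Sharp Coverage Thresholds and the Optimal Error Exponent for Single Individual Haplotyping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single individual haplotyping can be posed as recovering one factor of a binary rank-one matrix from randomly sampled entries with flipped signs. Barik and Vikalo analyzed alternating minimization in this model and obtained an error bound with a noise floor, assuming fresh samples in every iteration. We identify an explicit exponent $I$ that determines the best possible performance. A polynomial-time alternating algorithm misphases at most a fraction $e^{-(1-\eta)I}$ of the $m$ variant sites. When $I\to\infty$ and $I\le(1-\eta)\log m$, every estimator misphases more than a fraction $e^{-(1+\eta)I}$. Exact recovery therefore has the sharp threshold $I=\log m$. These statements hold for all read lengths and all error rates below $1/2$, however they scale with $m$. The algorithm reuses one sample and does not know the error rate. For reads of constant mean length, we also find the sharp threshold of minimum error correction and prove that it is strictly suboptimal.

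## I. Introduction

A diploid organism carries two copies of each chromosome, which differ at sites called single nucleotide polymorphisms (SNPs). The alleles on one copy form a *haplotype*. A sequencing read reports a few alleles from one copy, possibly with errors, and does not reveal which copy it came from. Single individual haplotyping (SIH) is the task of reconstructing the haplotypes from such reads. The usual objective is the minimum error correction (MEC) score.

Barik and Vikalo [1] modeled $n$ reads of $m\le n$ SNPs as a rank-one sign matrix $\mathbf M$ whose entries are observed with probability $p$ and flipped with probability $p_e$. For a fixed value of an auxiliary parameter, their main theorem states that

$$p\gtrsim \frac{\sqrt{n/m}}{m}\log n\,\log\frac{\|\mathbf M\|_F}{\epsilon}\quad\Longrightarrow\quad \|\mathbf M-\hat{\mathbf M}\|_F\le\epsilon+O(p_e\sqrt{mn}).\tag{1}$$

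It restricts the size of $p_e$ and assumes independent samples in each iteration.

Information-theoretic limits for reads covering two SNPs appear in [2], [3]. The work closest to ours is that of Chen, Kamath, Suh and Tse [4]. They found the exact recovery threshold, as a Chernoff information, for reads covering a *fixed* number of SNPs at a *fixed* error rate, and attained it by local refinement. Their model also includes locality of reads, which neither [1] nor this paper treats.

We settle the model of [1] to first order in the error exponent. Theorem 1 gives an error bound that is uniform in $(m,n,p,p_e)$, and Theorem 2 gives a matching strong converse. The results cover growing read lengths, error rates approaching $1/2$, and the whole range between vanishing error and exact recovery. Theorem 4 shows that exact MEC minimization needs strictly more coverage than our algorithm, by a factor that can approach $\pi/2$. It was known that MEC can prefer a wrong haplotype [5]; Theorem 4 locates the threshold at which this happens.

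### A. Notation

For $\mathbf x,\mathbf u\in\{\pm1\}^m$, let $d(\mathbf x,\mathbf u)$ be the Hamming distance and put $\operatorname{err}(\mathbf x,\mathbf u)=\min\{d(\mathbf x,\mathbf u),d(\mathbf x,-\mathbf u)\}/m$. The functions $\operatorname{sign}$ and $\operatorname{sgn}$ differ only in that $\operatorname{sign}(0)=1$ and $\operatorname{sgn}(0)=0$. The operator $\mathcal H$ sets the diagonal of a matrix to zero. The norm $\|\mathbf A\|_{\infty\to1}$ is the maximum of $\mathbf x^T\mathbf A\mathbf y$ over sign vectors. Logarithms are natural, and "w.h.p." means with probability tending to one.

## II. Matrix Completion Formulation of Single Individual Haplotyping

### A. Brief background on one-sided recovery

The haplotype can be recoverable even when the origins of the reads are not. This situation has been studied in bipartite block models [6]. Ndaoud, Sigalla and Tsybakov [7] obtain exact recovery once $p$ exceeds a sufficiently large multiple of $\max\{\sqrt{\log m/(mn)},\log m/n\}$. Braun and Tyagi [8] determine the error exponent up to a constant factor. Sharp exponents are known when the column parameters can be estimated as well [9], [10], and sharp results are known for Gaussian mixtures [11]. In crowdsourcing, belief propagation is optimal on sparse regular designs of large enough degree if the average worker beats chance [12]. That condition fails when both chromosomes are sampled equally. To our knowledge, no earlier result gives the sharp exponent throughout the model below.

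### B. System model

Let $m\ge2$. The haplotype is $\mathbf u^\star\in\{\pm1\}^m$, the read memberships are $\mathbf v^\star\in\{\pm1\}^n$, and $\mathbf M=\mathbf u^\star(\mathbf v^\star)^T$. Each entry belongs to the observed set $\Omega$ independently with probability $p\in(0,1]$. Thus $np$ is the coverage and $mp$ is the mean read length.

### C. Noise model

Each observed entry is flipped independently with probability $p_e\in[0,1/2)$. Put

$$\theta=1-2p_e,\qquad \beta=\operatorname{artanh}\theta,\qquad\rho=\sqrt{1-\theta^2}.$$

With zeros in the unobserved positions, the data are

$$Y_{ij}=u_i^\star v_j^\star\xi_{ij},\tag{2}$$

where the $\xi_{ij}$ are independent copies of a variable $\xi$ that equals $0$ with probability $1-p$ and $\pm1$ with probability $p(1\pm\theta)/2$.

Let $S$ be a sum of $m-1$ further independent copies of $\xi$. Our exponent is

$$\boxed{\,I=np\;\mathbb E\Big[1-\sqrt{1-\Theta^2}\Big],\qquad \Theta=\theta\tanh(\beta|S|).\,}\tag{3}$$

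When $p_e=0$ we use the convention $\infty\cdot0=0$. The variable $\Theta$ is the reliability of an observed allele after accounting for uncertainty about the origin of its read. We also write

$$\lambda=mp\theta^2,\qquad \ell=\min\{1,\lambda\},\qquad J=np\theta^2\ell .$$

For an odd function $g:\mathbb Z\to\mathbb R$, let $I(g)=n\big(1-\mathbb Ee^{-\xi g(S)}\big)$. The next lemma is proved in the Appendix, as are all later results whose proofs do not follow them.

**Lemma 1.** *We have $J/10\le I\le2J$, and $I(g)\le I$ for every odd $g$. If $I_1$ is the value of $I$ at $p_e=0$, with $m,n,p$ unchanged, then $I\ge(1-2\rho)I_1$.*

## III. Single Individual Haplotyping via Alternating Updates

### A. Likelihood-weighted updates

For $p_e>0$, averaging over uniform memberships gives a candidate haplotype $\mathbf x$ a likelihood proportional to $\prod_j\cosh(\beta\sum_kY_{kj}x_k)$. For $\tau\in(0,1)$ and $b=\operatorname{artanh}\tau$, define

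$$g_\tau(z)=\operatorname{artanh}(\tau\tanh bz)=\frac12\log\frac{\cosh b(z+1)}{\cosh b(z-1)}.\tag{4}$$

Given an odd weight function $g$, the score of SNP $i$ is

$$\Lambda_i(\mathbf x)=\sum_{j}Y_{ij}\,g\Big(\sum_{k\ne i}Y_{kj}x_k\Big).\tag{5}$$

For $g=g_\theta$, this is half the log-likelihood ratio of $x_i=1$ against $x_i=-1$, with the other coordinates fixed.

### B. The complete algorithm

> **Algorithm 1.** *Input:* $\mathbf Y$ and a tolerance $\eta\in(0,1)$. Put $\gamma=(\eta/200)^2$ and $T=\lceil\log_2m\rceil+1$.
>
> 1. **Initialization.** Let $\mathbf G=\mathcal H(\mathbf Y\mathbf Y^T)$. Let $\hat{\mathbf X}$ maximize $\langle\mathbf G,\mathbf X\rangle$ over positive semidefinite $\mathbf X$ with unit diagonal. Let $\mathbf x^{(0)}$ be the sign of a top eigenvector of $\hat{\mathbf X}$.
> 2. **Calibration.** Put $\hat p=|\Omega|/(mn)$ and $\hat\theta=\big(\langle\mathbf G,\hat{\mathbf X}\rangle/(m(m-1)n\hat p^2)\big)^{1/2}$. Let $\tau$ be the largest element of $\{(1-\gamma)^k:k\ge1\}$ not exceeding $\hat\theta$. (If $\langle\mathbf G,\hat{\mathbf X}\rangle=0$, return an arbitrary output.)
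> 3. **For** $t=0,\dots,T-1$:
>    - update the reads: $\mathbf z\leftarrow\mathbf Y^T\mathbf x^{(t)}$;
>    - update the SNPs: $x_i^{(t+1)}\leftarrow\operatorname{sign}\sum_jY_{ij}\,g_\tau(z_j-Y_{ij}x_i^{(t)})$ for all $i$.
> 4. **Output** $\hat{\mathbf u}=\mathbf x^{(T)}$, $\hat{\mathbf v}=\operatorname{sign}(\mathbf Y^T\hat{\mathbf u})$ and $\hat{\mathbf M}=\hat{\mathbf u}\hat{\mathbf v}^T$.

The cost is one semidefinite program followed by $O(\log m)$ passes over the observed entries.

**Remark 1.** The components of the algorithm have precedents. Diagonal deletion is used in [6], [7]. The analysis of a semidefinite program through Grothendieck's inequality is due to Guédon and Vershynin [13]. Step 3 is local likelihood refinement with sample reuse, as in [4], and can be viewed as belief propagation [12] with hard SNP messages. Our contribution is an analysis that retains the sharp exponent uniformly in all parameters.

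## IV. Analysis of Performance

Our main result follows.

**Theorem 1.** *For every $\eta\in(0,1)$ there are $C,c>0$ such that the following holds for all $m\ge2$, $n\ge1$, $p\in(0,1]$, $p_e\in[0,1/2)$, $\mathbf u^\star$ and $\mathbf v^\star$. The output of Algorithm 1 satisfies*

$$\operatorname{err}(\hat{\mathbf u},\mathbf u^\star)\le e^{-(1-\eta)I}\tag{6}$$

*with probability at least $1-CI^{-1/2}$. If $\log n\le\sqrt m$, the probability is at least $1-Ce^{-cI}$.*

**Corollary 1.** *If $\eta<1/2$ and $I\ge(1+2\eta)\log m$, then $\hat{\mathbf u}=\pm\mathbf u^\star$ with the probability stated in Theorem 1. Moreover,*

$$\mathbb E\big[\|\mathbf M-\hat{\mathbf M}\|_F^2\,\mathbf 1_{\hat{\mathbf u}=\pm\mathbf u^\star}\big]\le4mn\,e^{-mp(1-\rho)},\qquad \Pr(\hat{\mathbf M}\ne\mathbf M,\ \hat{\mathbf u}=\pm\mathbf u^\star)\le ne^{-mp(1-\rho)}.$$

*Proof.* The right side of (6) is less than $1/m$. When $\hat{\mathbf u}=\pm\mathbf u^\star$, column $j$ can be wrong only if $\sum_i\xi_{ij}\le0$. This event has probability at most $\inf_{t>0}(\mathbb Ee^{-t\xi})^m=(1-p+p\rho)^m$. Each wrong column contributes $4m$ to the squared error. ∎

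The exponent in (6) cannot be improved, even with unlimited computation and known parameters.

**Theorem 2.** *Let $\mathbf u^\star,\mathbf v^\star$ be independent and uniform. Let $m\to\infty$, with $n\ge m$, $p$ and $p_e$ depending arbitrarily on $m$. Fix $\eta\in(0,1)$, and let $\tilde{\mathbf u}$ be any estimator, possibly randomized.*

*(a) If $I\to\infty$ and $I\le(1-\eta)\log m$, then $\operatorname{err}(\tilde{\mathbf u},\mathbf u^\star)>e^{-(1+\eta)I}$ w.h.p.*

*(b) If $I$ is bounded and $\epsilon_m\to0$, then $\operatorname{err}(\tilde{\mathbf u},\mathbf u^\star)>\epsilon_m$ w.h.p.*

Thus vanishing error is achievable if and only if $I\to\infty$, and exact recovery has its threshold at $I=\log m$.

To compare with (1), fix any $p_e<1/2$ and let $n\ge m$. By Lemma 1, exact recovery of the haplotype takes on the order of $m\log m+\sqrt{mn\log m}$ observed entries. Condition (1) asks for order $\sqrt{n/m}\,n\log n\log(\|\mathbf M\|_F/\epsilon)$. Once $p$ exceeds a constant multiple of $(\log n)/m$, Corollary 1 gives $\hat{\mathbf M}=\mathbf M$ w.h.p., so there is no noise floor.

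### A. Initialization Analysis

The first two steps need only that $J$ be large, with no logarithmic factor.

**Lemma 2.** *For $\epsilon_0,\gamma\in(0,1)$ there are $C,c>0$ such that*

$$\operatorname{err}(\mathbf x^{(0)},\mathbf u^\star)\le\epsilon_0\quad\text{and}\quad|\hat\theta-\theta|\le\gamma\theta$$

*with probability at least $1-CJ^{-1/2}$. If $\log n\le\sqrt m$, the probability is at least $1-Ce^{-cJ}$.*

### B. Convergence Analysis

We treat a class of weights that includes both the likelihood update and the MEC update.

**Definition.** For $\kappa\ge1$, an odd function $g:\mathbb Z\to\mathbb R$ is *$\kappa$-admissible* if, for all $z$,

$$|g(z)|\le\kappa\theta,\qquad|g(z+1)-g(z)|\le\kappa\theta^2e^{-\theta|z|/\kappa},\qquad|g(z+1)-2g(z)+g(z-1)|\le\kappa\theta^3.$$

**Lemma 3.** *(a) If $\theta/K\le\operatorname{artanh}\tau\le K\theta$, then $g_\tau$ is $\kappa$-admissible with $\kappa$ depending only on $K$.*

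*(b) If $\gamma\le1/4$, $\tau\le1-\gamma$ and $|\tau-\theta|\le2\gamma\theta$, then $I(g_\tau)\ge(1-50\sqrt\gamma)I$.*

The following contraction holds for all nearby candidates simultaneously. This is why fresh samples are unnecessary.

**Theorem 3.** *For $\kappa\ge1$ and $\delta\in(0,1)$ there are $\epsilon_0,J_0>0$ with the following property. Suppose $g$ is $\kappa$-admissible, $J\ge J_0$ and $I(g)\ge3\delta J$. Put $w=me^{-I(g)+2\delta J}$. Then $4w\le\epsilon_0m$, and with probability at least $1-6e^{-\delta J}$, every $\mathbf x$ with $d(\mathbf x,\mathbf u^\star)\le\epsilon_0m$ satisfies*

$$\#\{i:u_i^\star\Lambda_i(\mathbf x)\le0\}\le\tfrac12d(\mathbf x,\mathbf u^\star)+2w.\tag{7}$$

## V. Results and Discussions

### A. Coverage in three regimes

As $m\to\infty$, the exponent simplifies in the following cases.

| Regime | Asymptotic value of $I$ |
|---|---|
| Long reads: $\lambda\to\infty$ | $np(\sqrt{1-p_e}-\sqrt{p_e})^2$ |
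| Short reads: $mp\to0$ | $mnp^2(1-\sqrt{1-\theta^4})$ |
| Very noisy reads: $\theta\to0$, $\lambda\to\lambda_0\in(0,\infty)$ | $\frac12np\theta^2\,\mathbb E\tanh^2(\lambda_0+\sqrt{\lambda_0}\,\zeta)$, $\zeta\sim\mathcal N(0,1)$ |

The first row follows from $0\le\sqrt{1-\Theta^2}-\rho\le\theta^2\operatorname{sech}\beta S$ and (9) below. In the second, sums $S$ with one nonzero term give the stated value. The remaining sums contribute $O(np\,\theta^4m^2p^2)$, because $\Theta\le\theta^2|S|$. The third row follows from the central limit theorem for $\beta S$.

### B. The MEC criterion

If read $j$ has $K_j$ observed entries, the MEC score of $\mathbf x$ is $\frac12\sum_j(K_j-|\sum_iY_{ij}x_i|)$.

Fix $p_e\in(0,1/2)$ and $L,\chi>0$. Let $m\to\infty$ with $mp\to L$ and $np/\log m\to\chi$. Then $S$ converges in law to $S_\infty$, the difference of independent Poisson variables with means $L(1-p_e)$ and $Lp_e$. Define

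$$\Gamma=\mathbb E\Big[1-\sqrt{1-\theta^2\tanh^2\beta S_\infty}\Big],\qquad\Gamma_{\rm MEC}=(\sqrt{q_+}-\sqrt{q_-})^2,$$

where $q_\pm=\frac{1\pm\theta}2\Pr(S_\infty>0)+\frac{1\mp\theta}2\Pr(S_\infty<0)$. By Theorems 1 and 2, the optimal threshold is $\chi=1/\Gamma$.

**Theorem 4.** *(a) If $\chi\Gamma_{\rm MEC}>1$, then w.h.p. the only minimizers of the MEC score are $\pm\mathbf u^\star$.*

*(b) If $\chi\Gamma_{\rm MEC}<1$, then w.h.p. flipping some single SNP of $\mathbf u^\star$ strictly lowers its MEC score.*

*(c) We have $0<\Gamma_{\rm MEC}<\Gamma$, and $\lim_{L\to\infty}\lim_{p_e\to1/2}\Gamma/\Gamma_{\rm MEC}=\pi/2$.*

Hence for $1/\Gamma<\chi<1/\Gamma_{\rm MEC}$, Algorithm 1 with small $\eta$ returns the true haplotype w.h.p., while every exact MEC solver returns a wrong one.

## VI. Conclusion

The exponent (3) determines the optimal phasing error and the exact recovery threshold in the matrix completion model of SIH. Both are attained in polynomial time without fresh samples or knowledge of the error rate. The analysis assumes uniform sampling. Extending it to reads with locality, as in [4], remains open.

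## Appendix: Proofs of Lemmas and Theorems

Since $g$ is odd, (2) gives

$$u_i^\star\Lambda_i(\mathbf x)=\sum_j\xi_{ij}\,g\Big(\sum_{k\ne i}\xi_{kj}u^\star_kx_k\Big).$$

When studying the scores we may therefore assume that $\mathbf u^\star$ and $\mathbf v^\star$ are all-ones vectors. The positive constants $C,c$ may change between lines. They depend only on fixed quantities such as $\kappa,\delta,\eta$.

### A. Preliminaries

We use three known results. Here the $\varepsilon_i$ are independent uniform signs, the $X_i$ are independent random elements, and $f$ ranges over a finite class of bounded functions.

**(P1) Grothendieck's inequality** (see [13]). If $\mathbf X$ is positive semidefinite with unit diagonal, then $|\langle\mathbf A,\mathbf X\rangle|\le2\|\mathbf A\|_{\infty\to1}$.

**(P2) Symmetrization and contraction** [14, Chapters 4 and 6].

$$\mathbb E\max_f\sum_i|f(X_i)|\le\max_f\sum_i\mathbb E|f(X_i)|+2\,\mathbb E\max_f\sum_i\varepsilon_if(X_i).$$

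**(P3) Adamczak's inequality** [15, Theorem 4]. Suppose $\mathbb Ef(X_i)=0$ for all $f,i$. Put $Q=\max_f|\sum_if(X_i)|$ and $\sigma^2=\max_f\sum_i\mathbb Ef(X_i)^2$. Suppose $\mathbb E\exp(\max_{i,f}|f(X_i)|/b_0)\le2$. Then, for an absolute constant $C$ and all $t>0$,

$$\Pr(Q\ge2\mathbb EQ+t)\le e^{-t^2/(4\sigma^2)}+3e^{-t/(Cb_0)}.$$

*Proof of Lemma 1.* For $z\ge0$ we have $\Pr(S=-z)=e^{-2\beta z}\Pr(S=z)$. Hence $\mathbb E[\operatorname{sgn}S\mid|S|]=\tanh\beta|S|$, and

$$I(g)=np\,\mathbb E\big[1-\cosh g(|S|)+\Theta\sinh g(|S|)\big].\tag{8}$$

The infimum of $\cosh y-\Theta\sinh y$ is $\sqrt{1-\Theta^2}$. For $\Theta<1$ it is attained only at $y=\operatorname{artanh}\Theta$. So $I(g)\le I$, with equality for $g=g_\theta$ when $\theta<1$.

The same symmetry gives $\mathbb E\operatorname{sech}\beta S=\mathbb Ee^{-\beta S}$, and therefore

$$h:=\mathbb E[1-\operatorname{sech}\beta S]=1-(1-p(1-\rho))^{m-1}.\tag{9}$$

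Since $\theta^2/2\le1-\rho\le\theta^2$, we get $\ell/5\le1-e^{-\lambda/4}\le h\le\ell$. Also $1-\operatorname{sech}\le\tanh^2\le2(1-\operatorname{sech})$ and $\Theta^2/2\le1-\sqrt{1-\Theta^2}\le\Theta^2$. Together these give $J/10\le I\le2J$.

Finally, $I_1=nph_1$ with $h_1=1-(1-p)^{m-1}$. Concavity gives $h\ge(1-\rho)h_1$. Moreover $\sqrt{1-\Theta^2}\le\operatorname{sech}\beta S+\rho\mathbf 1_{S\ne0}$ and $\Pr(S\ne0)\le h_1$. Thus $I\ge np(h-\rho h_1)\ge(1-2\rho)I_1$. ∎

*Proof of Lemma 3.* By (4), $g_\tau(z)=\frac b2\int_{-1}^1\tanh b(z+y)\,dy$. Hence $|g_\tau|\le b$, $|g_\tau'(z)|\le4b^2e^{2b-2b|z|}$ and $|g_\tau''|\le b^3$. This proves (a).

For (b), fix $z\ge1$ and let $\phi(y)=\tanh(z\operatorname{artanh}y)$. Then $(\log\phi')'=2(y-z\phi)/(1-y^2)\le0$. So $\phi$ is increasing and concave on $[0,1]$, with $\phi(0)=0$. It follows that $\phi(\tau)/\phi(\theta)$ lies between $1$ and $\tau/\theta$.

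Consequently $r=\tau\tanh(b|S|)$ satisfies $|r-\Theta|\le5\gamma\Theta$ and $0\le r\le1-\gamma$. Using $(1-r\Theta)^2-(1-r^2)(1-\Theta^2)=(r-\Theta)^2$, we obtain

$$\frac{1-r\Theta}{\sqrt{1-r^2}}-\sqrt{1-\Theta^2}\le\frac{(r-\Theta)^2}{(1-r)^{3/2}}\le25\sqrt\gamma\,\Theta^2\le50\sqrt\gamma\big(1-\sqrt{1-\Theta^2}\big).$$

The first fraction equals $\cosh g_\tau(|S|)-\Theta\sinh g_\tau(|S|)$, so (8) proves (b). ∎

### B. Induction Proofs

Let $g$ be $\kappa$-admissible, and write

$$\bar g(z)=\tfrac12\big(g(z+1)+g(z-1)\big),\qquad\tilde g(z)=\tfrac12\big(g(z+1)-g(z-1)\big).$$

Consider one read $(\xi_1,\dots,\xi_m)$ and a set $F\subset[m]$ with $|F|\le s\le\epsilon m$, where $\epsilon\le1/24$. For fixed $x_k\in\{0,\pm1\}$, put

$$a=sp\theta^2\le\epsilon\lambda,\qquad R=\sum_{k\notin F}\xi_k,\qquad U=\sum_{k\in F}x_k\xi_k,\qquad Z=R+U,\qquad\Delta=g(Z)-g(R).$$

**Lemma 4.** *With constants depending only on $\kappa$:*

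*(a) $|\mathbb E\Delta|\le C\theta a$, $\ \mathbb E\Delta^2\le C\theta^2a$, and $\mathbb Eg(S)^2\le C\theta^2\ell$.*

*(b) The event $\mathcal E=\{\min(R,Z)\ge\lambda/(4\theta)\}$ has probability at least $1-2e^{-\lambda/16}$. On $\mathcal E$,*

$$|\Delta|+|\bar g(Z)-g(R)|\le C\theta e^{-c\lambda},\qquad|\tilde g(Z)|\le C\theta^2e^{-c\lambda}.$$

*(c) $\theta|\mathbb E\Delta|+\mathbb E\Delta^2\le C\sqrt\epsilon\,\theta^2\ell$.*

*Proof.* (a) For every integer $z$,

$$|\mathbb Eg(z\pm\xi)-g(z)|=|p(\bar g(z)-g(z))\pm p\theta\tilde g(z)|\le2\kappa p\theta^3.$$

Adding the terms of $U$ one at a time bounds $\mathbb E\Delta$. Next, $|\Delta|\le\kappa\theta\min\{2,\theta|U|\}$ and $\theta^2\mathbb EU^2\le a+a^2$, so $\mathbb E\Delta^2\le C\theta^2\min\{1,a\}$. The same calculation applies to $g(S)-g(0)$, with $\lambda$ in place of $a$.

(b) We have $\mathbb Ee^{-\theta\xi/2}\le e^{-p\theta^2/4}$ and $\mathbb Ee^{\theta\xi/2}\le e^{5p\theta^2/4}$. Hence

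$$\Pr(\theta Z<\lambda/4)\le\exp(\lambda/8-\lambda/4+3\epsilon\lambda/2)\le e^{-\lambda/16}.$$

Taking all $x_k=0$ gives the same bound for $R$. On $\mathcal E$, the integers $R,Z,Z\pm1$ are at least $z_0=\lceil\lambda/(4\theta)\rceil-1\ge0$. Beyond $z_0$, each increment of $g$ is at most $\kappa\theta^2e^{-\theta z_0/\kappa}$ in absolute value. These absolute values sum to at most $2\kappa^2\theta e^{-\theta z_0/\kappa}$.

(c) By (a), (b) and $|\Delta|\le2\kappa\theta$, the left side is at most $C\theta^2\min\{\epsilon\lambda,e^{-c\lambda}\}$. For $\lambda\le1$, use the first term. For $\lambda>1$, use the geometric mean of the two terms. ∎

For $i\in F$, define the score with the rest of the block deleted:

$$\Lambda_i^F=\sum_j\xi_{ij}\,g\Big(\sum_{k\notin F}\xi_{kj}\Big).$$

The next lemma drives both the upper and the lower bounds. It shows that a small block is far less likely to disturb a score than that score is to have the wrong sign.

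**Lemma 5.** *For $\kappa\ge1$ and $\delta>0$ there is $\epsilon\in(0,1/24]$ such that the following holds. Let $A\subset F$ and $|F|\le s\le\epsilon m$, and let $\mathbf x\in\{\pm1\}^m$ equal $1$ outside $F$. Then*

$$\Pr\Big(\Big|\sum_{i\in A}(\Lambda_i(\mathbf x)-\Lambda_i^F)\Big|\ge\delta sJ\Big)\le2e^{-4sJ},\tag{10}$$

$$\Pr\big(|\Lambda_i(\mathbf 1)-\Lambda_i^F|\ge\delta J\big)\le2e^{-4J}\qquad(i\in F).\tag{11}$$

*Proof.* Fix $t=\pm5/\delta$. The constants below depend on $\kappa,\delta$ but not on $\epsilon$. The sum in (10) consists of $n$ independent copies of

$$D=\sum_{i\in A}\xi_i\,[g(Z-x_i\xi_i)-g(R)].$$

Put $V=\sum_{i\in A}\xi_i$, $N=\sum_{k\in F}\xi_k^2$ and $H=\theta|V|+\theta^2N$. Since $\xi_i\in\{0,\pm1\}$,

$$D=V[\bar g(Z)-g(R)]-\tilde g(Z)\sum_{i\in A}x_i\xi_i^2.$$

Also $D=0$ if $N\le1$. Admissibility and Lemma 4(b) now give

$$|D|\le CH,\qquad|D|\le C\theta^2(|VU|+N)\mathbf 1_{N\ge2},\qquad|D|\mathbf 1_{\mathcal E}\le Ce^{-c\lambda}H.\tag{12}$$

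Let $\mathbb E'$ denote expectation conditional on which entries are observed. Under this conditioning, each of $U,V$ is a sum of at most $N$ independent signs with means $\pm\theta$. Hoeffding's bound gives, for fixed $y>0$,

$$\mathbb E'U^8+\mathbb E'V^8\le CN^4(1+\theta^2N)^4,\qquad\mathbb E'e^{yH}\le2e^{(2y+y^2/2)\theta^2N}.\tag{13}$$

Since $N$ is binomial, we also have

$$\mathbb Ee^{y\theta^2N}\le e^{C_ya},\qquad\mathbb E\big[N(N-1)e^{y\theta^2N}\big]\le C_y(sp)^2e^{C_ya}.\tag{14}$$

We bound $\mathbb Ee^{tD}-1$ in two ways. First, each $\xi_i$ is independent of the bracket it multiplies in the definition of $D$. Lemma 4(a) therefore gives $|\mathbb ED|\le sp\theta\cdot C\theta a=Ca^2$. By (12), (13) and Hölder's inequality,

$$\mathbb E'[D^2e^{|tD|}]\le C\theta^4N(N-1)e^{C\theta^2N}.$$

Using (14) and $e^y\le1+y+y^2e^{|y|}$, we obtain

$$\mathbb Ee^{tD}-1\le Ca^2e^{Ca}.\tag{15}$$

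Second, use $e^y-1\le|y|e^{|y|}$ and split according to $\mathcal E$. By (12)–(14) and the Cauchy–Schwarz inequality,

$$\mathbb Ee^{tD}-1\le C\big(e^{-c\lambda}+\Pr(\mathcal E^c)^{1/2}\big)\big(\mathbb E[H^2e^{CH}]\big)^{1/2}\le Ce^{-c\lambda+Ca}.\tag{16}$$

If $\lambda\le1$, the right side of (15) is at most $C\epsilon a\ell$. If $\lambda>1$, take the geometric mean of (15) and (16) with weights $3/4$ and $1/4$. For small $\epsilon$ this is at most

$$Ca\sqrt{\epsilon\lambda}\,e^{-c\lambda/4+C\epsilon\lambda}\le C\sqrt\epsilon\,a.$$

In both cases, a small enough $\epsilon$ gives $(\mathbb Ee^{tD})^n\le e^{na\ell}=e^{sJ}$. Markov's inequality proves (10).

For (11), one read contributes $\xi_i\Delta$, where now $U=\sum_{k\in F\setminus\{i\}}\xi_k$. The two factors are independent and bounded. By Lemma 4(c),

$$\mathbb Ee^{t\xi_i\Delta}-1\le Cp(\theta|\mathbb E\Delta|+\mathbb E\Delta^2)\le J/n$$

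for small $\epsilon$. Markov's inequality again finishes the proof. ∎

*Proof of Theorem 3.* Take $\epsilon$ from Lemma 5 with $\delta/6$ in place of $\delta$, and put $\epsilon_0=\epsilon/3$. Since $w\le me^{-\delta J}$, we can choose $J_0\ge1$ so that $4w\le\epsilon_0m$.

Let $\mathcal W=\{i:\Lambda_i(\mathbf 1)\le\delta J\}$. We have $\mathbb Ee^{-\Lambda_i(\mathbf 1)}\le e^{-I(g)}$, so $\mathbb E|\mathcal W|\le we^{-\delta J}$. Hence $|\mathcal W|\le w$ except with probability $e^{-\delta J}$.

Let $\mathbf x^B$ be the sign vector equal to $-1$ exactly on $B$. Take an integer $k\in[w,\epsilon_0m]$ and sets with $|A|=k$ and $|B|\le2k$. Apply (10) to both $\mathbf 1$ and $\mathbf x^B$, with $F=A\cup B$ and $s=3k$. Except with probability $4e^{-12kJ}$,

$$\sum_{i\in A}\big(\Lambda_i(\mathbf 1)-\Lambda_i(\mathbf x^B)\big)<\delta kJ.\tag{17}$$

By Lemma 1, $m/k\le m/w\le e^{2J}$. The number of pairs $(A,B)$ is therefore at most $(em/k)^{3k}\le e^{9kJ}$. Summing over $k\ge1$, we find that (17) holds for all $k,A,B$ except with probability $5e^{-3J}$.

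Assume both events hold, and let $|B|\le\epsilon_0m$. If $B$ is empty, (7) follows from $|\mathcal W|\le w$. Otherwise $\epsilon_0m\ge1$, and $k=\lceil\max\{|B|/2,w\}\rceil$ lies in $[w,\epsilon_0m]$. If $k$ indices outside $\mathcal W$ had $\Lambda_i(\mathbf x^B)\le0$, they would form a set $A$ violating (17). The left side of (7) is thus at most $w+k-1\le|B|/2+2w$. ∎

*Proof of Theorem 1.* By enlarging $C$, we may assume that $I$, and hence $J$, exceeds any given constant depending on $\eta$.

At most six grid points $\tau$ satisfy $|\tau-\theta|\le2\gamma\theta$. Each has $\theta/2\le\operatorname{artanh}\tau\le2\theta/\gamma$. By Lemma 3, their weights are $\kappa(\eta)$-admissible and satisfy $I(g_\tau)\ge(1-\eta/4)I$. Apply Theorem 3 to each of them with $\delta=\eta/40$. Lemma 1 verifies $I(g_\tau)\ge3\delta J$ and gives $w\le me^{-(1-3\eta/4)I}$.

Apply Lemma 2 with the resulting $\epsilon_0$. On its event, the selected $\tau$ lies in $[(1-\gamma)^2\theta,(1+\gamma)\theta]$, so it is one of these grid points. Since $\Lambda_i(-\mathbf x)=-\Lambda_i(\mathbf x)$, the event in Theorem 3 is unchanged when $\mathbf u^\star$ is negated. We may therefore assume $d(\mathbf x^{(0)},\mathbf u^\star)\le\epsilon_0m$.

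Put $d_t=d(\mathbf x^{(t)},\mathbf u^\star)$. By (7) and induction, $d_{t+1}\le d_t/2+2w\le\epsilon_0m$. Thus $d_T\le1/2+4w$. Since $d_T$ is an integer, $d_T\le8w\le me^{-(1-\eta)I}$. The failure probability is at most that of Lemma 2 plus $36e^{-\delta J}$. ∎

### C. Converse proofs

We use a small block to obtain independent scores, a device familiar from block-model converses such as [16].

**Lemma 6.** *Fix $\kappa\ge1$ and $\delta\in(0,1)$. Suppose $m\to\infty$, $n\ge m$, $J\to\infty$ and $J=O(\log m)$. Let $g$ be $\kappa$-admissible with $I(g)\ge J/\kappa$, and suppose $t=1$ maximizes $I(tg)$. If $N_0=me^{-I(g)-\delta J}\ge1$, then w.h.p. at least $N_0$ indices satisfy $u_i^\star\Lambda_i(\mathbf u^\star)<0$.*

*Proof.* Fix $F$ with $|F|=\lfloor m/J\rfloor$, and put $w_j=g(\sum_{k\notin F}\xi_{kj})$. Given $\mathbf w=(w_j)$, the scores $\Lambda_i^F$, $i\in F$, are independent and identically distributed. For $t\in[0,2]$, put $f_t(y)=p(\cosh ty-1-\theta\sinh ty)$ and

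$$\psi(t)=\log\mathbb E[e^{-t\Lambda_i^F}\mid\mathbf w]=\sum_j\log(1+f_t(w_j)),\qquad\Psi(t)=n\mathbb Ef_t(g(S))=-I(tg).$$

We first show that, for each fixed $t$,

$$(\psi(t)-\Psi(t))/J\to0\quad\text{in probability}.\tag{18}$$

Since $n\ge m$, we have $\lambda\ell\le J$, so eventually $p\theta^2\le J/m\to0$. For $|y|\le\kappa\theta$ we have $|f_t(y)|\le Cp\theta|y|=o(1)$. Lemma 4 then gives $\sum_j\mathbb Ef_t(w_j)^2\le Cp\theta^2J=o(J)$. This bounds both the error in replacing $\log(1+f_t)$ by $f_t$ and the variance of $\sum_jf_t(w_j)$.

For the same range of $y$, $|f_t'(y)+tp\theta|\le Cp|y|$. Couple $S=R+\sum_{k\in F\setminus\{i\}}\xi_k$ and apply Lemma 4 with $\epsilon=1/J$. We get

$$n|\mathbb Ef_t(g(S))-\mathbb Ef_t(g(R))|\le Cnp\big(\theta|\mathbb E\Delta|+\mathbb E|\Delta g(S)|+\mathbb E\Delta^2\big)=o(J).$$

This proves (18).

On $[0,2]$, $\Psi''$ is within a factor $e^{2\kappa}$ of $np\mathbb Eg(S)^2$. Also $\Psi(0)=0$, $\Psi'(1)=0$, and $-\Psi(1)\in[J/\kappa,2J]$. Taylor's formula therefore gives $cJ\le\Psi''\le CJ$ on $[0,2]$.

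Fix $\nu\in(0,1/2)$ and put $t=1+\nu$. By convexity, $\psi'(t)$ lies between the slopes of $\psi$ on $[1,1+\nu]$ and on $[1+\nu,1+2\nu]$. By (18), w.h.p.

$$2c_1\nu J\le\psi'(t)\le C_1\nu J,$$

where $c_1,C_1>0$ depend only on $\kappa$.

Tilt the conditional law of row $i$ by the density $e^{-t\Lambda_i^F-\psi(t)}$. Under the tilted law, $-\Lambda_i^F$ has mean $\psi'(t)$ and variance at most $Cp\sum_jw_j^2$, which is $O(J)$ in probability. By Chebyshev's inequality, w.h.p. this law gives mass at least $1/2$ to the event $-\Lambda_i^F\in[c_1\nu J,2C_1\nu J]$. Undoing the tilt, and using (18) with $\Psi(t)\ge-I(g)$, we have w.h.p.

$$\Pr(\Lambda_i^F\le-c_1\nu J\mid\mathbf w)\ge\tfrac12e^{\psi(t)-4C_1\nu J}\ge e^{-I(g)-\delta J/2},$$

provided $\nu$ is small enough.

The number of $i\in F$ with $\Lambda_i^F\le-c_1\nu J$ is conditionally binomial. Its mean is w.h.p. at least $N_0e^{\delta J/2}/(2J)$, so it exceeds $2N_0$ w.h.p. By (11), the expected number of $i\in F$ with $|\Lambda_i(\mathbf 1)-\Lambda_i^F|\ge c_1\nu J$ is at most $2me^{-4J}\le2e^{-J}N_0$. W.h.p. there are fewer than $N_0$ of these, and removing them proves the lemma. ∎

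*Proof of Theorem 2.* (a) Let $\pi$ be the posterior of $\mathbf u^\star$, and let $\mathbf x^{\oplus i}$ denote $\mathbf x$ with coordinate $i$ flipped. Put

$$N_1=me^{-(1+\eta/2)I},\qquad r=me^{-(1+\eta)I}.$$

Then $r\ge m^{\eta^2}$ and $N_1/r\to\infty$. Call $\mathbf x$ *ambiguous* if $\pi(\mathbf x^{\oplus i})\ge\pi(\mathbf x)$ for at least $N_1$ indices $i$.

It suffices to show that $\mathbf u^\star$ is ambiguous w.h.p. To see this, fix $\mathbf y$, and let $\mathcal A$ be the set of ambiguous vectors within distance $r$ of $\mathbf y$. Each $\mathbf x\in\mathcal A$ has at least $N_1-r$ flips that move away from $\mathbf y$ and do not decrease $\pi$. Any vector is reached by at most $r+1$ such flips. Hence $(N_1-r)\pi(\mathcal A)\le r+1$. Taking $\mathbf y=\pm\tilde{\mathbf u}$ gives

$$\Pr\big(\operatorname{err}(\tilde{\mathbf u},\mathbf u^\star)\le r/m\big)\le\Pr(\mathbf u^\star\text{ is not ambiguous})+\frac{2(r+1)}{N_1-r}.\tag{19}$$

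By passing to subsequences, we need only treat two cases.

*Case $\rho>\eta/10$.* Here $\theta\le\beta\le\theta/\rho^2$, so $g_\theta$ is admissible with a fixed $\kappa\ge10$. By the proof of Lemma 1, $g_\theta$ maximizes $I(g)$ and $I(g_\theta)=I$. Apply Lemma 6 with $\delta=\eta/20$, for which $N_0\ge N_1$. Every index it provides is a flip that increases the likelihood, so $\mathbf u^\star$ is ambiguous w.h.p.

*Case $\rho\le\eta/10$.* Noisy data can be simulated from noiseless data. It therefore suffices to apply (19), with the same $r$ and $N_1$, in the noiseless model. By Lemma 1, $I_1\le(1+\eta/4)I\le\log m$.

Call a SNP *isolated* if no read covers it together with another SNP. Flipping an isolated SNP leaves $\pi$ unchanged. One given SNP is isolated with probability $P_1^n$, and two given SNPs with probability $P_2^n$, where

$$P_1=1-p+p(1-p)^{m-1}=1-I_1/n,\qquad P_2=(1-p)^2+2p(1-p)^{m-1}.$$

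We have $P_2-P_1^2\le2p^2(1-p)^{m-1}\le2(1-P_1)/(m-1)$. Thus

$$(P_2/P_1^2)^n\le\exp\Big(\frac{2I_1}{(m-1)P_1^2}\Big)\to1.$$

The expected number of isolated SNPs is $(1+o(1))me^{-I_1}$, whose ratio to $N_1$ tends to infinity. By Chebyshev's inequality, w.h.p. at least $N_1$ SNPs are isolated.

(b) We may assume $\epsilon_m\ge1/m$. The exponent is linear in $n$, so we can append reads until it lies between $\frac18\log(1/\epsilon_m)$ and $\frac14\log(1/\epsilon_m)$. Apply (a) with $\eta=1/2$ to the estimator that ignores the appended reads. ∎

### D. MEC proofs

*Proof of Theorem 4.* Define $q_\pm^{(m)}$ as $q_\pm$ with $S$ in place of $S_\infty$. Then

$$I(t\operatorname{sgn})=np\big[q^{(m)}_+(1-e^{-t})+q^{(m)}_-(1-e^{t})\big].$$

The maximizer $t_m=\frac12\log(q_+^{(m)}/q_-^{(m)})$ has a finite positive limit, since $q_+>q_->0$. Because $\theta$ is fixed, $g=t_m\operatorname{sgn}$ is admissible with a fixed $\kappa$. Also $I(g)=(\chi\Gamma_{\rm MEC}+o(1))\log m$, and $J$ is of order $\log m$.

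For integers $z$, $|z+1|-|z-1|=2\operatorname{sgn}z$. Hence

$$\operatorname{MEC}(\mathbf x^{\oplus i})-\operatorname{MEC}(\mathbf x)=x_i\Lambda_i(\mathbf x)/t_m.\tag{20}$$

Part (b) now follows from Lemma 6 with small $\delta$.

For (a), apply Theorem 3 with $\delta$ small enough that $I(g)\ge3\delta J$ and $w\to0$. Suppose a minimizer $\mathbf x$ has $d_0=d(\mathbf x,\mathbf u^\star)\le\epsilon_0m$. By (20), each wrong coordinate satisfies $u^\star_i\Lambda_i(\mathbf x)\le0$. Then (7) gives $d_0\le4w<1$. The same holds near $-\mathbf u^\star$.

It remains to exclude minimizers with $\operatorname{err}(\mathbf x,\mathbf 1)>\epsilon_0$, again taking $\mathbf u^\star=\mathbf 1$. One read contributes $X=|\sum_i\xi_i|-|\sum_ix_i\xi_i|$ to $2(\operatorname{MEC}(\mathbf x)-\operatorname{MEC}(\mathbf 1))$. Condition on the support of the read. Since $X$ is even in the sign pattern $\boldsymbol\sigma$, we may give $\boldsymbol\sigma$ weight proportional to $\cosh(\beta\sum\sigma_i)$, which increases with $|\sum\sigma_i|$. The values $|\sum x_i\sigma_i|$ are a rearrangement of the values $|\sum\sigma_i|$. By the rearrangement inequality, the conditional mean of $X$ is nonnegative.

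This conditional mean equals $2\theta^2$ when the support consists of one correct and one wrong coordinate. That event has probability at least $\epsilon_0(1-\epsilon_0)m^2p^2(1-p)^{m-2}\ge c$. Thus $\mathbb EX\ge c$, while $\mathbb Ee^{|X|}\le e^{2mp}\le C$. Bernstein's inequality gives

$$\Pr(\operatorname{MEC}(\mathbf x)\le\operatorname{MEC}(\mathbf 1))\le e^{-cn}.$$

Since $n/m\to\infty$, a union bound over the $2^m$ candidates proves (a).

For (c), apply (8) to $S_\infty$. The unique optimal weight $\operatorname{artanh}\Theta$ takes different values at $|S_\infty|=1$ and $|S_\infty|=2$. Both events have positive probability, so no multiple of $\operatorname{sgn}$ is optimal. Hence $\Gamma_{\rm MEC}<\Gamma$.

Now let $\theta\to0$ with $L$ fixed. Then $S_\infty$ converges, with all moments, to the difference $S_0$ of two independent Poisson$(L/2)$ variables. Since $\Theta/\theta^2\le|S_\infty|$, we obtain

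$$\Gamma\sim\tfrac12\theta^4L,\qquad q_+-q_-=\mathbb E\Theta\sim\theta^2\mathbb E|S_0|,\qquad q_\pm\to\tfrac12\Pr(S_0\ne0).$$

Therefore $\Gamma/\Gamma_{\rm MEC}\to L\Pr(S_0\ne0)/(\mathbb E|S_0|)^2$. As $L\to\infty$, this tends to $\pi/2$ by the central limit theorem and $\mathbb ES_0^2=L$. ∎

### E. Characterizing the noise matrix

*Proof of Lemma 2.* We may assume that $J$ is large. Write $\mathbf u,\mathbf v$ for the true factors, and put $\mu=np^2\theta^2$ and $Q=\|\mathbf G-\mathbb E\mathbf G\|_{\infty\to1}$. Then $\mathbb E\mathbf G=\mu\mathcal H(\mathbf u\mathbf u^T)$.

*Step 1: the mean of $Q$.* The matrix $\mathbf W=\mathbf Y-p\theta\mathbf u\mathbf v^T$ has independent centered entries of variance at most $p$, and

$$\mathbf G-\mathbb E\mathbf G=p\theta\,\mathcal H\big(\mathbf u(\mathbf W\mathbf v)^T+\mathbf W\mathbf v\mathbf u^T\big)+\mathcal H(\mathbf W\mathbf W^T).\tag{21}$$

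The first term has expected norm at most $2p\theta m\,\mathbb E\|\mathbf W\mathbf v\|_1\le2p\theta m^2\sqrt{np}$.

Let $q=\mathbb E\|\mathcal H(\mathbf W\mathbf W^T)\|_{\infty\to1}$, and let $\mathbf W'$ be an independent copy of $\mathbf W$. The matrix $\mathcal H(\mathbf W\mathbf W^T)$ is four times the average, over $P\subset[m]$, of its restriction to $P\times P^c$. Each restriction has the same law as the corresponding restriction of $\mathbf W\mathbf W'^T$. Restriction does not increase the norm, so $q\le4\mathbb E\|\mathbf W\mathbf W'^T\|_{\infty\to1}$.

The last norm equals $\max_{\mathbf y}\sum_i|\langle\mathbf W^{(i)},\mathbf W'^T\mathbf y\rangle|$, where $\mathbf W^{(i)}$ is row $i$. Applying (P2) conditionally on $\mathbf W'$ gives

$$\frac q4\le m\sqrt p\;\mathbb E\max_{\mathbf y}\|\mathbf W'^T\mathbf y\|_2+2\,\mathbb E\|\mathbf W'\mathbf W^T\boldsymbol\varepsilon\|_1\le m\sqrt{p(mnp+q)}+2mp\sqrt{mn}.$$

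Here we used $\|\mathbf W'^T\mathbf y\|_2^2\le\|\mathbf W'\|_F^2+\|\mathcal H(\mathbf W'\mathbf W'^T)\|_{\infty\to1}$, and the fact that each coordinate of $\mathbf W'\mathbf W^T\boldsymbol\varepsilon$ has second moment at most $mnp^2$.

Since $4m\sqrt{pq}\le q/2+8m^2p$, we get $q\le24mp\sqrt{mn}+16m^2p$. Recalling that $J=\min\{np\theta^2,mnp^2\theta^4\}$, we conclude that

$$\mathbb EQ\le42\,\mu m^2/\sqrt J.\tag{22}$$

Thus $\Pr(Q>\nu\mu m^2)\le42/(\nu\sqrt J)$ for every fixed $\nu>0$.

*Step 2: concentration when $\log n\le\sqrt m$.* Apply (P3) to the columns $\mathbf Y_j$, using the centered forms $\mathbf x^T\mathcal H(\mathbf Y_j\mathbf Y_j^T)\mathbf y$. As in (21), each form is the sum of a linear and a quadratic part in $\mathbf W_j$. These parts are uncorrelated, with variances at most $4m^3p^3\theta^2$ and $2m^2p^2$. Hence $\sigma^2\le6(\mu m^2)^2/(mJ)$.

Each form is bounded by $K_j^2+(mp)^2$. Put $k_0=2mp+\log n$. A Chernoff bound gives $\Pr(\max_jK_j>k_0+y)\le e^{-y}$ for $y\ge0$. Also

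$$\max_jK_j^2\le k_0^2+2m\big(\max_jK_j-k_0\big)_+.$$

We may therefore take $b_0=Cm\max\{1,mp\}$, which is at most $C\mu m^2/J$. Now (P3) and (22) give $\Pr(Q>\nu\mu m^2)\le Ce^{-cJ}$, with constants depending on $\nu$.

*Step 3: rounding and calibration.* Suppose $Q\le\nu\mu m^2$. By (P1) and the optimality of $\hat{\mathbf X}$,

$$\mu(m^2-\mathbf u^T\hat{\mathbf X}\mathbf u)\le3Q,\qquad|\langle\mathbf G,\hat{\mathbf X}\rangle-\mu m(m-1)|\le2Q.\tag{23}$$

The entries of $\hat{\mathbf X}$ lie in $[-1,1]$, so $\|\hat{\mathbf X}-\mathbf u\mathbf u^T\|_F^2\le6\nu m^2$. Let $\mathbf y\mathbf y^T$ be the best rank-one approximation of $\hat{\mathbf X}$ given by the chosen eigenvector. Then $\|\mathbf y\mathbf y^T-\mathbf u\mathbf u^T\|_F^2\le24\nu m^2$.

Put $d_0=m\operatorname{err}(\mathbf x^{(0)},\mathbf u)\le m/2$. There are $2d_0(m-d_0)\ge d_0m$ pairs with $x^{(0)}_ix^{(0)}_k\ne u_iu_k$, and each has $|y_iy_k-u_iu_k|\ge1$. Thus $\operatorname{err}(\mathbf x^{(0)},\mathbf u)\le24\nu$.

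Finally, $mnp\ge J$, so $|\hat p/p-1|\le\nu$ except with probability $2e^{-\nu^2J/3}$. Together with (23), this gives $\hat\theta/\theta=1+O(\nu)$. Choosing $\nu$ small in terms of $\epsilon_0$ and $\gamma$ proves the lemma. Solving the semidefinite program only to additive accuracy $1$ adds $1$ to the right sides of (23), which is harmless because $\mu m^2\ge J$. ∎

## References

[1] S. Barik and H. Vikalo, "Matrix completion and performance guarantees for single individual haplotyping," arXiv:1806.08647.

[2] H. Si, H. Vikalo and S. Vishwanath, "Haplotype assembly: An information theoretic view," arXiv:1404.0097.

[3] G. M. Kamath, E. Şaşoğlu and D. Tse, "Optimal haplotype assembly from high-throughput mate-pair reads," arXiv:1502.01975.

[4] Y. Chen, G. Kamath, C. Suh and D. Tse, "Community recovery in graphs with locality," arXiv:1602.03828.

[5] S. Majidian, M. H. Kahaei and D. de Ridder, "Minimum error correction-based haplotype assembly: Considerations for long read data," *PLOS ONE*, vol. 15, e0234470, 2020.

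[6] L. Florescu and W. Perkins, "Spectral thresholds in the bipartite stochastic block model," arXiv:1506.06737.

[7] M. Ndaoud, S. Sigalla and A. B. Tsybakov, "Improved clustering algorithms for the bipartite stochastic block model," arXiv:1911.07987.

[8] G. Braun and H. Tyagi, "Minimax optimal clustering of bipartite graphs with a generalized power method," arXiv:2205.12104.

[9] Z. Zhou and A. A. Amini, "Optimal bipartite network clustering," arXiv:1803.06031.

[10] C. Gao, Y. Lu and D. Zhou, "Exact exponent in optimal rates for crowdsourcing," arXiv:1605.07696.

[11] M. Ndaoud, "Sharp optimal recovery in the two component Gaussian mixture model," *Ann. Statist.*, vol. 50, 2022.

[12] J. Ok, S. Oh, J. Shin and Y. Yi, "Optimal inference in crowdsourced classification via belief propagation," arXiv:1602.03619.

[13] O. Guédon and R. Vershynin, "Community detection in sparse networks via Grothendieck's inequality," *Probab. Theory Related Fields*, vol. 165, 2016.

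[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[15] R. Adamczak, "A tail inequality for suprema of unbounded empirical processes with applications to Markov chains," *Electron. J. Probab.*, vol. 13, pp. 1000–1034, 2008.

[16] E. Abbe, A. S. Bandeira and G. Hall, "Exact recovery in the stochastic block model," arXiv:1405.3267.
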